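# Sharp size bounds for residual-based tests of independence between two time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much parameter estimation can distort a test of independence between two residual series at a fixed lag, when no smoothness is required of the test statistic. Both parametric models are assumed to be correctly specified, with locally bounded likelihood ratios. For univariate series with smooth residual functions, every rank test of level $\alpha<1/2$ has asymptotic size at most $2\alpha$, provided that one estimator is asymptotically linear and the other is $\sqrt n$-consistent. A Gaussian autoregressive example attains $2\alpha$. In a second example, both estimators are only $\sqrt n$-consistent and the size tends to one. For multivariate series and $\sqrt n$-consistent estimators rounded to a grid, the bound $2\alpha$ holds for every permutation test if an $n^{-1/2}$-neighbourhood of the joint parameter contains $o(n)$ grid points. If it contains many more than $n$, an HSIC test can have size tending to one. In the univariate setting, and on every polynomially fine grid, $\sqrt n$-consistent estimation amounts to a bounded number of swaps in a uniformly random pairing of the residuals.

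**Keywords:** estimation effect; Hilbert–Schmidt independence criterion; permutation test; product mixing; rank test; testing for independence.

## 1. Introduction

A common way to test whether two time series are independent is to fit a model to each and compare the residuals. The residuals are not i.i.d., so one has to show that estimation does not invalidate the critical values. For tests of serial dependence within one series it generally does; see, e.g., Box and Pierce (1970) and Li et al. (2026).

For two series, validity has been established for one class of statistics at a time. Haugh (1976) and Hong (1996) treated cross-correlations. Duchesne et al. (2012) and Ghoudi et al. (2024) showed that the limit of the residual empirical copula process is unaffected by estimation, which covers its continuous functionals. Wang et al. (2018) introduced bootstrap tests based on the Hilbert–Schmidt independence criterion (HSIC). They assumed asymptotically linear estimators, and kernels with bounded Lipschitz second derivatives.

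All of these arguments expand the statistic, or an empirical process, in the estimated parameter. They do not reach statistics that use the fine structure of the sample. For example, the coefficient of Chatterjee (2021) compares observations with adjacent ranks, whereas estimation typically moves a rank by an amount of order $\sqrt n$. This leaves open whether the conditions on the statistic can be dropped altogether, and what must then be assumed about the estimators.

This paper answers both questions at a fixed lag, for correctly specified models with locally bounded likelihood ratios and for critical values obtained by permutation. For smooth univariate models, the largest asymptotic size of a level-$\alpha$ rank test is exactly $2\alpha$ when both estimators are $\sqrt n$-consistent and one is asymptotically linear. Without asymptotic linearity it is one. For arbitrary symmetric statistics and rounded estimators, the same two values occur on the two sides of a critical grid mesh. The factor two comes from the parity of the permutation that pairs the two sets of residuals. We also show that estimation changes this pairing by only a bounded number of swaps, for univariate ranks and on polynomially fine grids. Statistics that are insensitive to a swap therefore keep their nominal level.

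The starting point is that the pairing is a product of two independent random permutations, which can be nearly uniform even when neither factor is. Gowers (2008) and Babai et al. (2008) proved this, up to parity, when the two maximal densities have product $o(n)$. Our Theorem 3.2(ii) is an application of their inequality. Eberhard (2016) obtained a one-sided refinement. Filmus et al. (2020) and Keevash and Lifshitz (2023) allowed much larger densities, under the condition that no small set of coordinates is strongly biased, and OpenAI (2026) assumed near-uniformity on most coordinates jointly. Residual ranks can violate these conditions. They require mixing at the critical amount of bias, with no logarithmic loss, and most of our proof is devoted to this. Two of our examples adapt the idea behind the product-free sets of Kedlaya (1997).

Section 2 describes the tests. Section 3 gives the upper bounds and Section 4 the lower bounds. Section 5 concludes, and all proofs are in the Appendix.

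We write $[n]=\{1,\dots,n\}$, $\mathfrak S_n$ for the symmetric group, and $U$ for its uniform law. A *swap* is a multiplication by a transposition. The norm $\|\cdot\|$ on parameters is the maximum norm, $\|\cdot\|_q$ is the $L^q$ norm for the uniform law, and $\|\cdot\|_{F}$ is the Frobenius norm. The constant $C$ may change from line to line.

## 2. The residual-based test statistics

### 2.1. Residuals and their pairing

As in Wang et al. (2018), let
$$Y_{st}=f_s(I_{st-1},\theta_{s0},\eta_{st})\in\mathbb R^{d_s},\qquad s=1,2,$$
where $I_{st}=(Y_{st},Y_{st-1},\dots)$ generates the $\sigma$-field $\mathcal F_{st}$, and $\theta_{s0}$ is an interior point of a parameter set in $\mathbb R^{p_s}$. The model is inverted by a function $g_s$ with $g_s(f_s(I,\theta,x),I,\theta)=x$. The null hypothesis is
$$H_0:\ \text{the sequences }\{\eta_{1t}\}\text{ and }\{\eta_{2t}\}\text{ are independent.}$$

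Put $g_{st}(\theta)=g_s(Y_{st},I_{st-1},\theta)$. Define $\widehat g_{st}(\theta)$ likewise from $\widehat I_{st-1}$, in which fixed constants replace the values before time 1. The residuals are $\widehat\eta_{st}=\widehat g_{st}(\widehat\theta_{sn})$, where $\widehat\theta_{sn}$ is computed from $Y_{s1},\dots,Y_{sn}$ alone.

Fix a lag $m\ge0$ and let $N=n-m$. For $t\in[N]$, let $R_1(t)$ and $R_2(t)$ be the ranks of $\widehat\eta_{1t}$ and $\widehat\eta_{2t+m}$ in their lists of length $N$. Vectors are ordered lexicographically, and ties are broken by time. The *pairing* is
$$\sigma_n=R_2R_1^{-1}\in\mathfrak S_N .$$
Let $\mathcal G_n$ be generated by the two sorted lists. We denote the law of $\sigma_n$ by $P_n$, and its conditional law given $\mathcal G_n$ by $P_n^{\mathcal G}$.

### 2.2. Test statistics

Every symmetric statistic of the pairs $(\widehat\eta_{1t},\widehat\eta_{2t+m})$ is a function of the sorted lists and $\sigma_n$. An example is the single-lag statistic of Wang et al. (2018),
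$$\mathrm{HSIC}_n=N^{-2}\operatorname{trace}(\widehat KH\widehat LH),$$
where $\widehat K$ and $\widehat L$ are the kernel matrices of the two lists and $H$ is the centring matrix.

A *permutation test* of level $\alpha$ is a $\mathcal G_n$-measurable function $\varphi_n:\mathfrak S_N\to[0,1]$ with $\int\varphi_n\,dU\le\alpha$. It is a *rank test* if this function is non-random. Its *size* is $E\varphi_n(\sigma_n)$ under $H_0$. Throughout, $0<\alpha<1/2$.

We measure the distance from uniformity in two ways. For a measure $\nu$ on $\mathfrak S_N$, let $\bar\nu$ spread the mass of each parity class evenly over that class, and set
$$\Delta_\pm(\nu)=\sum_\sigma|\nu(\sigma)-\bar\nu(\sigma)|.$$
If $\nu$ is a probability measure, then $\bar\nu\le2U$, so
$$\int\varphi_n\,d\nu\le2\alpha+\Delta_\pm(\nu).\tag{2.1}$$
Also, let $\Delta_j(\nu)$ be the smallest probability, over all couplings of $\nu$ and $U$, that the two permutations are more than $j$ swaps apart.

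## 3. Asymptotic theory

### 3.1. Technical conditions

The first four assumptions refer to both series.

**Assumption 3.1.** The $\eta_{st}$ are i.i.d. with an atomless law $F_s$, and $Y_{st}$ is a fixed measurable function of $(\eta_{st},\eta_{st-1},\dots)$. For all $I$ and $\theta$, the variable $f_s(I,\theta,\eta_{s1})$ has a Lebesgue density $q_s(\cdot\mid I,\theta)$.

**Assumption 3.2.** For every $M$,
$$\sup_{\|\theta-\theta_{s0}\|\le M/\sqrt n}\ \prod_{t=1}^n\frac{q_s(Y_{st}\mid I_{st-1},\theta_{s0})}{q_s(Y_{st}\mid\widehat I_{st-1},\theta)}=O_p(1).$$

**Assumption 3.3.** $\widehat\theta_{sn}-\theta_{s0}=O_p(n^{-1/2})$.

**Assumption 3.4.** The series are univariate, and the distribution function $F_s$ is strictly increasing. On a neighbourhood of $\theta_{s0}$, the functions $u_{st}=F_s\circ g_{st}$ and $\widehat u_{st}=F_s\circ\widehat g_{st}$ satisfy the following.

(i) Both are Lipschitz with an $\mathcal F_{st-1}$-measurable constant $B_{st}$, and $\sup_tEB_{st}^{2+c}<\infty$ for some $c>0$.

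(ii) $u_{st}$ is almost surely differentiable at $\theta_{s0}$.

(iii) $\sup_\theta|\widehat u_{st}(\theta)-u_{st}(\theta)|=O(t^{-2})$ almost surely.

**Assumption 3.5.** $\sqrt n(\widehat\theta_{1n}-\theta_{10})=n^{-1/2}\sum_{t=1}^n\pi_t+o_p(1)$, where $\pi_t$ is a fixed square-integrable function of $I_{1t}$ with $E(\pi_t\mid\mathcal F_{1t-1})=0$.

Assumption 3.5 is the condition that Wang et al. (2018) place on both estimators. They do not require a density or Assumption 3.2, which here replace all smoothness of the statistic. By Taylor's theorem, Assumption 3.2 holds if the score is a square-integrable martingale difference, the Hessian has an integrable local envelope, and the initial values change the log-likelihood by $O_p(1)$ locally uniformly. The density need not be known.

For a model $Y_t=m_t(\theta)+v_t(\theta)\eta_t$ with $(1+|x|)F'(x)$ bounded, Assumption 3.4(i) is a moment condition on $\sup_\theta(\|\partial_\theta m_t\|+\|\partial_\theta v_t\|)/v_t$ and its truncated version. Causal Gaussian autoregressions satisfy Assumptions 3.1, 3.2 and 3.4.

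### 3.2. Some lemmas

This subsection concerns only measures on $\mathfrak S_n$. Write $K(\mu)=n!\max_R\mu(R)$, and let $\mu_1\star\mu_2$ be the image of $\mu_1\otimes\mu_2$ under $(R_1,R_2)\mapsto R_2R_1^{-1}$.

For $S\subseteq[n]$ and $x\in[n]^S$, put $\mu_S(x)=n^{|S|}\mu(R|_S=x)$. Call a function on $[n]^S$ *harmonic* if it vanishes at non-injective $x$ and sums to zero in each coordinate. Let $\mu_S^\circ$ be the orthogonal projection of $\mu_S$ onto the harmonic functions.

Fix an integer $A\ge1$ and a constant $C_0$, and put $D=2A$. Given weights $\rho_t\ge1$, write $\rho_S=\prod_{t\in S}\rho_t$. A signed measure $\mu$ is *spread* with these weights if
$$K(|\mu|)\le C_0n^A\qquad\text{and}\qquad|\mu|_S\le C_0\rho_S\quad(0\le|S|\le D).$$

The first lemma is a weighted level-$d$ inequality.

**Lemma 3.1.** *If $\mu$ is spread, $1\le d\le D$ and $\epsilon>0$, then*
$$\sum_{|S|=d}\|\mu_S^\circ\|_2^2/\rho_S\le C(A,C_0,\epsilon)\,n^\epsilon .$$

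Theorem 1.8 of Keevash and Lifshitz (2023) has the sharp logarithmic factor in place of $n^\epsilon$, but it has one common weight, which enters squared. We need unequal weights entering to the first power.

The second lemma bounds the distance of a product from uniformity. Part (i) is the inequality of Gowers (2008) and Babai et al. (2008).

**Lemma 3.2.** *(i) For probability measures and $n\ge5$,*
$$\Delta_\pm(\mu_1\star\mu_2)^2\le K(\mu_1)K(\mu_2)/(n-1).$$

*(ii) Let $\mu_1,\mu_2\ge0$ be spread with weights $\rho_{1t},\rho_{2t}$. Suppose that $\rho_{1t}\rho_{2t}\le n$ on a set $J$, and $\rho_{1t}\rho_{2t}\le n^{1-c}$ outside $J$, where $0<c\le1$. Then*
$$\Delta_\pm(\mu_1\star\mu_2)\le2\,D!\sum_{S\subseteq J,\ 1\le|S|\le D}n^{-|S|/2}\|\mu_{1S}\|_2\|\mu_{2S}\|_2+C(A,C_0,c)\,n^{-c/4}.$$

The third lemma needs no condition on the marginals.

**Lemma 3.3.** *Let $a\ge0$. Then $\Delta_{\lfloor2a\rfloor+1}(\mu_1\star\mu_2)\to0$, uniformly over probability measures with $K(\mu_1)K(\mu_2)\le n^a$.*

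### 3.3. Asymptotics of test statistics

We begin with rank tests.

**Theorem 3.1.** *Suppose that $H_0$ and Assumptions 3.1–3.4 hold.*

*(i) There is an integer $j$, depending only on $p_1$ and $p_2$, such that $\Delta_j(P_n)\to0$.*

*(ii) If Assumption 3.5 also holds, then $\Delta_\pm(P_n)\to0$. Hence all rank tests of level $\alpha$ have size at most $2\alpha+o(1)$, uniformly in the test.*

Under (ii), parity is the only trace of estimation. If two prescribed ranks of one series are exchanged with probability $1/2$, the pairing becomes asymptotically uniform in total variation. Every rank test then has the same size as for i.i.d. data, up to $o(1)$.

Next, we allow multivariate series and arbitrary symmetric statistics. We round the estimators, as in Le Cam's discretization device (see, e.g., Kreiss, 1987), but possibly on a much finer grid:
$$\widehat\theta_{sn}\in\delta_{sn}\mathbb Z^{p_s},\qquad0<\delta_{sn}\le n^{-1/2},\qquad K_n=\prod_{s=1}^2(\sqrt n\,\delta_{sn})^{-p_s}.\tag{3.1}$$

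**Theorem 3.2.** *Suppose that $H_0$, Assumptions 3.1–3.3 and (3.1) hold.*

*(i) If $K_n=O(n^a)$, then $E\Delta_{\lfloor2a\rfloor+1}(P_n^{\mathcal G})\to0$.*

*(ii) If $K_n=o(n)$, then $E\Delta_\pm(P_n^{\mathcal G})\to0$. Hence all permutation tests of level $\alpha$ have size at most $2\alpha+o(1)$, uniformly in the test.*

Part (i) covers any $\sqrt n$-consistent estimator stored with $O(\log n)$ digits.

**Corollary 3.1.** *Let $T_n$ be a rank statistic in the setting of Theorem 3.1(i), or a symmetric statistic in the setting of Theorem 3.2(i). Suppose that one swap changes $T_n$ by at most $b_n$, and that $\sup_xU(x\le T_n\le x+b_n)\to_p0$. Then the Kolmogorov distance between the law of $T_n$ (given $\mathcal G_n$, in the second setting) and its permutation law tends to zero in probability. The test that rejects above the $(1-\alpha)$ permutation quantile has size tending to $\alpha$.*

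For example, a swap changes Chatterjee's coefficient $\xi_N$ by $O(1/N)$, and $\sqrt N\xi_N\to_d\mathrm N(0,2/5)$ under $U$ (Chatterjee, 2021). The same null limit therefore holds for residuals under Assumptions 3.1–3.4.

Similarly, a swap changes $(N\,\mathrm{HSIC}_n)^{1/2}$ by at most $4/\sqrt N$ for all positive semidefinite kernels bounded by one. In the setting of Theorem 3.2(i), this statistic can thus be coupled to its permutation version with error $O_p(n^{-1/2})$, however irregular the kernels are.

## 4. Lower bounds

All of our examples use $m=0$ and the fitted models
$$Y_{st}=\sum_{i=1}^{p_s}\theta_{si}Y_{st-i}+\eta_{st},\tag{4.1}$$
with true parameters zero, independent standard normal innovations, and zero initial values in $\widehat I_{st}$. Thus $H_0$ and Assumptions 3.1, 3.2 and 3.4 hold. Let $\widetilde\theta_{sn}$ be the least squares estimator. Every estimator within $o_p(n^{-1/2})$ of it is asymptotically linear.

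The first result shows that Theorem 3.1(ii) has the best constant and fails without Assumption 3.5.

**Theorem 4.1.** *Consider (4.1) with $p_1=p_2=1$.*

*(i) There are estimators with $|\widehat\theta_{sn}-\widetilde\theta_{sn}|\le n^{-3/4}$, and rank tests of level $\alpha$, whose size tends to $2\alpha$.*

*(ii) There are $\sqrt n$-consistent estimators, and rank tests of level $\alpha$, whose size tends to one. These tests reject for large values of the HSIC of the ranks, with bounded kernels depending on $n$.*

The second result does the same for Theorem 3.2.

**Theorem 4.2.** *Consider (4.1) with any $p_1,p_2\ge1$, and let $\sqrt n\,\delta_{sn}\to0$ for $s=1,2$. Each of the following holds for some estimators satisfying (3.1) and $\widehat\theta_{sn}-\widetilde\theta_{sn}=o_p(n^{-1/2})$.*

*(i) Some permutation tests of level $\alpha$ have size tending to $2\alpha$.*

*(ii) If $K_n/n^j\to\infty$ for an integer $j\ge1$, then $E\Delta_{j-1}(P_n^{\mathcal G})\to1$. Moreover, the permutation test based on $\mathrm{HSIC}_n$, with suitable bounded kernels depending on $n$, has size tending to one.*

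For a common mesh, the worst-case size therefore jumps from $2\alpha$ to one at
$$\delta_n\asymp n^{-1/2-1/(p_1+p_2)}.$$
When $K_n\asymp n^a$, the worst-case number of swaps lies between $\lceil a\rceil-1$ and $\lfloor2a\rfloor+1$.

The estimators above are constructed for the purpose. They show what cannot be deduced from the usual assumptions. The last result shows that, without rounding, Theorem 3.2 fails even for an ordinary moment estimator.

**Theorem 4.3.** *Consider (4.1) with $p_1=p_2=1$. Let $\widehat\theta_{sn}$ be the real root nearest to zero of $\sum_{t=2}^n\widehat g_{st}(\theta)\widehat g_{st-1}(\theta)=0$, or zero if there is none. Then $\widehat\theta_{sn}-\widetilde\theta_{sn}=o_p(n^{-1/2})$, but $E\Delta_j(P_n^{\mathcal G})\to1$ for every fixed $j$, and some permutation tests of level $\alpha$ have size tending to one.*

## 5. Concluding remarks

Under our conditions on the models, no smoothness of the statistic is needed to control a residual-based rank test of independence. The price is a factor two in the size, which a coin toss removes. Asymptotic linearity, on the other hand, cannot be weakened to $\sqrt n$-consistency for both estimators unless the statistic is restricted.

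The results concern one lag at a time, and finitely many lags can be combined by Bonferroni's inequality. Arbitrary functions of several lags are a different matter, because the pairs at lags 0 and 1 together reveal the time order and so give access to every serial statistic. We do not determine the joint law of separate statistics at several lags, or the exact number of swaps in Theorem 3.2(i).

## Appendix: Proofs

We use the following facts about $\mathfrak S_n$; see Ellis et al. (2011). Its irreducible representations are indexed by partitions $\lambda$ of $n$, and we call $n-\lambda_1$ the level of $\lambda$.

- The permutation representation on injective $d$-tuples contains exactly the irreducibles of level at most $d$.
- Multiplication by the sign transposes $\lambda$.
- For $n\ge5$, all irreducibles other than the trivial and sign representations have dimension at least $n-1$.
- If the first row and the first column of $\lambda$ are both shorter than $n-D$, then $\dim\lambda\ge c_Dn^{D+1}$, with $c_D>0$.

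We also use the inequality of Bonami (1970): a polynomial $X$ of degree $d$ in independent random signs satisfies $\|X\|_q\le(q-1)^{d/2}\|X\|_2$ for $q\ge2$. Throughout, $n$ is sufficiently large.

**Proof of Lemma 3.1.** *Step 1: a moment inequality.* This is a bound of the type in Giné et al. (2000). Let the $x_t$ be i.i.d. uniform on $[n]$. For $|S|=d$, let $h_S(x_S)$ have mean zero in each coordinate. We claim that, for even $q$,
$$\Big\|\sum_Sh_S\Big\|_q^2\le C_{q,d}\,\Gamma,\qquad\Gamma=\max_{Q,\,x_Q}\sum_{S\supseteq Q}E(h_S^2\mid x_Q).\tag{A.1}$$

Take an independent copy $x'$ and put $\widetilde h_S=\sum_{Q\subseteq S}(-1)^{|Q|}h_S(x'_Q,x_{S\setminus Q})$. Then $E(\widetilde h_S\mid x)=h_S$, and exchanging $x_t$ with $x_t'$ changes the sign of $\widetilde h_S$ exactly when $t\in S$. The inequalities of Jensen and Bonami bound the left side of (A.1) by $(q-1)^d\|\sum_S\widetilde h_S^2\|_{q/2}$.

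For any index set $V$, grouping the sets $S$ by $S\cap V$ gives
$$\sum_SE(\widetilde h_S^2\mid x_V,x_V')\le2^{|V|}4^d\,\Gamma .$$
Expand the power $q/2$ of $\sum_S\widetilde h_S^2$ and sum over one factor at a time, with $V$ the union of the other index sets. This proves (A.1).

*Step 2: product spaces.* Let $E_t$ average over $x_t$, and put $w^S=\prod_{t\in S}(1-E_t)\prod_{t\notin S}E_t\,w$. Suppose that $|w|\le n^A$ and $E(|w|\mid x_S)\le\rho_S$ for $|S|\le d$. We show by induction on $d$ that
$$W:=\sum_{|S|=d}\|w^S\|_2^2/\rho_S\le Cn^\epsilon.\tag{A.2}$$
The case $d=0$ is clear. For $d\ge1$, take $h_S=w^S/\rho_S$. The term $Q=\emptyset$ in $\Gamma$ is at most $W$.

For $Q\ne\emptyset$, freeze $x_Q$ in $\prod_{t\in Q}(1-E_t)w$ and divide by $2^{|Q|}\rho_Q$. The resulting function of the other coordinates satisfies the hypotheses with $d-|Q|$ in place of $d$. Its component at $S\setminus Q$ is $w^S(x_Q,\cdot)/(2^{|Q|}\rho_Q)$. Since $\rho_S^2\ge\rho_Q^2\rho_{S\setminus Q}$, the induction hypothesis bounds the corresponding term of $\Gamma$ by $Cn^\epsilon$.

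We have $\|w\|_{q/(q-1)}\le n^{A/q}$. Hölder's inequality and (A.1) now give
$$W=E\Big(w\sum_Sh_S\Big)\le Cn^{A/q}(W+n^\epsilon)^{1/2}.$$
Choosing $q\ge2A/\epsilon$ proves (A.2).

*Step 3: permutations.* We pass to a product space by a coupling, following the strategy of Filmus et al. (2020) and Keevash and Lifshitz (2023). Let $z_1,\dots,z_n$ be i.i.d. uniform on $[n]$. Choose a uniformly random representative from each class of indices with equal $z_t$, and let $\zeta(t)$ represent the class of $t$. If $R\sim U$ is independent of $\zeta$, then $R\circ\zeta$ is uniform on $[n]^n$. Let $w$ be the density of the image of $\mu\otimes\mathrm{law}(\zeta)$ under this map. Then $|w|\le C_0n^A$.

Fix $R$ and $x\in[n]^S$, and put $Q=\{t\in S:R(t)=x_t\}$. The event $R\circ\zeta|_S=x$ prescribes for each $t\in S\setminus Q$ a representative other than $t$. These representatives must lie outside $S\setminus Q$, so the event has probability at most $n^{-|S\setminus Q|}$. Hence
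$$E(|w|\mid x_S)\le C_0\sum_{Q\subseteq S}\rho_Q\le2^DC_0\rho_S,$$
and (A.2) applies to $w/(2^DC_0)$. It remains to show that $\|\mu_S^\circ\|_2\le C\|w^S\|_2$.

Let $h=\mu^\circ_S$, fix $R$, and put $x=R|_S$. In $Eh(R\circ\zeta|_S)$, only outcomes with $\zeta$ injective on $S$ contribute. Given such an outcome with moved set $V\subseteq S$, the tuple $R\circ\zeta|_V$ is uniform among the injective tuples outside $R(S)$. By harmonicity, the sum of $h$ over these tuples is $(-1)^{|V|}$ times its sum over the rearrangements of $x_V$. Therefore
$$Eh(R\circ\zeta|_S)=\beta h(x)+h'(x),$$
where $h'$ is a combination, with coefficients $O(1/n)$, of copies of $h$ with permuted arguments. Here $\beta$ is the probability that $\zeta$ fixes $S$ pointwise. It is at least the probability that all classes meeting $S$ are singletons, which tends to $e^{-d}$. Since $h'$ is harmonic,
$$\langle w^S,h\rangle=\langle\mu_S,\beta h+h'\rangle\ge(e^{-d}-o(1))\|h\|_2^2 .$$
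The Cauchy–Schwarz inequality finishes the proof. $\square$

**Proof of Lemma 3.2.** Let $\nu=\mu_1\star\mu_2$ and $\widehat\nu(\lambda)=\sum_\sigma\nu(\sigma)\lambda(\sigma)$, so that $\widehat\nu=\widehat\mu_2\widehat\mu_1^*$. By the Cauchy–Schwarz inequality and Plancherel's formula,
$$\Delta_\pm(\nu)^2\le\sum_{\lambda\ne\mathrm{triv},\,\mathrm{sgn}}\dim\lambda\,\|\widehat\nu(\lambda)\|_F^2 .\tag{A.3}$$
The terms with $\dim\lambda\ge L$ contribute at most $\|n!\mu_1\|_2^2\|n!\mu_2\|_2^2/L$. This proves (i). Under (ii), it shows that the partitions with first row and column shorter than $n-D$ contribute $O(n^{2A-D-1})=O(1/n)$.

Consider the partitions of level $d\in[D]$. Each has dimension at most $n^d$ and occurs among the harmonic functions of $d$ variables. Indeed, summing over a coordinate is an equivariant map to the functions of $(d-1)$-tuples, where the partition does not occur. On injective $d$-tuples, $\nu$ acts by the matrix
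$$\nu(\sigma x=y)=\sum_{\mathbf t}\mu_1(R\mathbf t=x)\,\mu_2(R\mathbf t=y),$$
where $\mathbf t$ runs over the injective $d$-tuples. Project onto the harmonic functions in both $x$ and $y$, and apply the triangle inequality to this sum of rank-one matrices. The square root of the level-$d$ contribution to (A.3) is then at most
$$d!\,n^{-d/2}\sum_{|S|=d}\|\mu_{1S}^\circ\|_2\|\mu_{2S}^\circ\|_2 .$$

If $S\not\subseteq J$, then $\rho_{1S}\rho_{2S}\le n^{d-c}$. By the Cauchy–Schwarz inequality and Lemma 3.1 with $\epsilon=c/4$, these sets contribute $O(n^{-c/4})$. For $S\subseteq J$, use $\|\mu_{sS}^\circ\|_2\le\|\mu_{sS}\|_2$.

The transposed partitions obey the same bounds, by the same argument for $\mathrm{sgn}\cdot\mu_s$, whose marginals are bounded in absolute value by $\mu_{sS}$. $\square$

**Proof of Lemma 3.3.** The idea of decomposing a measure into pieces with a few fixed coordinates, used here and in the proof of Theorem 3.1, comes from Göös et al. (2016).

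Put $j=\lfloor2a\rfloor$ and $A=\lceil a\rceil+1$. Choose $0<c<1/8$ with $a/(1/2-3c)<j+1$. Call a law *planted* if it is uniform on the permutations with a given parity and at most $j$ given values. A uniform permutation can be turned into a sample from a planted law by one swap for each given value, and one more for the parity. So it suffices to approximate $\mu_1\star\mu_2$ in total variation by a mixture of planted laws.

A *state* consists of a set $T$ and probability measures $\nu_1,\nu_2$, each fixing $R|_T$, with the following property. Their maximal densities, relative to the uniform laws on the $(n-|T|)!$ completions, have product at most $n^{a-(1/2-3c)|T|}$. This product is at least one, so $|T|\le j$. We start from the state $(\emptyset,\mu_1,\mu_2)$.

Given a state, repeatedly remove from $\nu_s$ its restriction to an event $\{R|_S=x\}$, with $S\cap T=\emptyset$ and $1\le|S|\le D$, whose remaining mass exceeds $n^{-(1/2+c)|S|}$. The final remainders $\nu_s^0$, viewed on $\mathfrak S_{n-|T|}$, are spread with weights $(n-|T|)^{1/2-c}$. By Lemma 3.2(ii) with $J=\emptyset$, the measure $\nu_1^0\star\nu_2^0$ is within $O(n^{-c/2})$ of a nonnegative combination of two planted laws.

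The rest of $\nu_1\otimes\nu_2$ is a sum of products of a removed piece, supported on some $\{R|_S=x\}$, with either $\nu_2$ or $\nu_1^0$. Split this last factor according to $R|_S$, and discard the parts of mass below $n^{-|S|-c}$. In total this discards mass at most $2n^{-c}$. After normalizing a retained product and enlarging $T$ to $T\cup S$, the product of the maximal densities has been multiplied by at most
$$(1+o(1))\,n^{(1/2+c)|S|}\,n^{|S|+c}\,n^{-2|S|}\le n^{-(1/2-3c)|S|}.$$
We therefore obtain a new state with a larger $T$. Nothing remains after $j+1$ rounds, and the total error is $O(n^{-c/2})$. $\square$

**A domination bound.** We prove Theorems 3.1 and 3.2 for $m=0$. For fixed $m>0$, delete $m$ coordinates from each residual vector and use the same arguments. We drop the index $s$ when treating one series.

Fix $0<\gamma<1/4$. By Assumptions 3.2 and 3.3, there are $M$, $C_1$ and an event $G^0$, determined by this series, with the following properties. We have $P(G^0)\ge1-\gamma$. On $G^0$, $\|\widehat\theta_n-\theta_0\|\le(M-1)/\sqrt n$, and the likelihood ratio is at most $C_1$ throughout $\Theta_n=\{\|\theta-\theta_0\|\le M/\sqrt n\}$.

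Given $I_0$, the numerator of the ratio is the density of the sample. Under the density in the denominator, the $\widehat g_t(\theta)$ are i.i.d. with law $F$. Hence
$$P\big(G^0,\ (\widehat g_t(\theta))_{t\le n}\in\cdot\,\big)\le C_1F^{\otimes n}(\cdot)\qquad\text{for each }\theta\in\Theta_n.\tag{A.4}$$

**Proof of Theorem 3.1.** Let $R^\theta$ be the rank vector of $\widehat u(\theta)=(\widehat u_t(\theta))_{t\le n}$, so that $R=R^{\widehat\theta_n}$. By Assumption 3.4(i), there is $0<\kappa<1/4$ such that $\max_{t\le n}B_t\le n^{1/2-\kappa}$ with probability tending to one, for both series. We work on this event.

*Step 1: a polynomial density bound.* Cover $\Theta_n$ by a grid of mesh $n^{-5}$, with at most $n^{5p}$ points. A sample of $n$ uniform variables has $3p$ or more spacings of length at most $2n^{-4}$ with probability at most $(2n^{-2})^{3p}$. By (A.4), outside a part of $G^0$ of probability $o(1)$, this occurs for $\widehat u(\theta)$ at no grid point.

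At the grid point $\theta$ nearest to $\widehat\theta_n$, we have $|\widehat u_t(\theta)-\widehat u_t(\widehat\theta_n)|\le n^{-4}$ for all $t$. Thus $R=\tau R^\theta$, where $\tau$ moves at most $6p$ points. There are at most $n^{6p}$ such $\tau$. Summing (A.4) over $\theta$ and $\tau$, we obtain an event $G^1\subseteq G^0$ with $P(G^1)\ge1-2\gamma$ such that
$$\mu:=P(G^1,R\in\cdot)\quad\text{satisfies}\quad K(\mu)\le n^A,\qquad A=12\max(p_1,p_2).\tag{A.5}$$
The two series are independent under $H_0$. Apply Lemma 3.3 with $a=2A+1$ to the normalized measures, and let $\gamma\to0$. This proves (i).

*Step 2: displacement of the ranks.* Let $J\subseteq[n]$ be non-random and of bounded size. Fix a small $\epsilon>0$. From now on, $C$ may depend on $\gamma$ and on the bound for $|J|$, but not on $\epsilon$.

Consider the finitely many points $\theta_0+h/\sqrt n\in\Theta_n$ with $h\in\epsilon\mathbb Z^p$, and let $\theta^*$ be the one nearest to $\widehat\theta_n$. By (A.4) and Chernoff's bound, we may assume at a cost $o(1)$ that, at all these points, each interval of length $\ell\ge n^{-3/4}$ contains at most $6n\ell$ coordinates of $\widehat u(\theta)$.

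The difference $|R(t)-R^{\theta^*}(t)|$ is at most the number of $v\ne t$ for which $\widehat u_v-\widehat u_t$ vanishes on the segment from $\theta^*$ to $\widehat\theta_n$. Each such $v$ satisfies
$$|\widehat u_v(\theta^*)-\widehat u_t(\theta^*)|\le\frac{(B_v+B_t)\epsilon}{\sqrt n},\qquad|\widehat u_v(\theta_0)-\widehat u_t(\theta_0)|\le\frac{(B_v+B_t)M}{\sqrt n}.\tag{A.6}$$
The first inequality bounds their number by $24n^{1-\kappa}$, for every $t$.

For $t\in J$ we need more. With probability at least $1-C\epsilon$, we have $B_t\le\epsilon^{-1/2}$ for all $t\in J$. The first inequality then allows at most $24\sqrt{\epsilon n}$ indices $v$ with $B_v\le\epsilon^{-1/2}$.

Consider $v\ge n^{1/3}$ with $B_v>\epsilon^{-1/2}$, and write $U_i=F(\eta_i)$. By Assumption 3.4(iii), with probability tending to one, $|\widehat u_i(\theta_0)-U_i|\le n^{-1/2}$ for all $i\ge n^{1/3}$. The second inequality in (A.6) then implies
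$$|U_{\max(v,t)}-\widehat u_{\min(v,t)}(\theta_0)|\le(2M+1)B_v/\sqrt n .$$
The uniform variable $U_{\max(v,t)}$ is independent of the other random quantities here. So the expected number of such $v$ is at most
$$Cn^{-1/2}\sum_vE\big(B_v;\,B_v>\epsilon^{-1/2}\big)\le C\sqrt{\epsilon n}.$$

By Markov's inequality, there is an event $G^\epsilon\subseteq G^1$ with $P(G^1\setminus G^\epsilon)\le C\epsilon^{1/4}$ on which
$$|R(t)-R^{\theta^*}(t)|\le\begin{cases}2\epsilon^{1/4}\sqrt n,&t\in J,\\ 24n^{1-\kappa},&t\notin J.\end{cases}\tag{A.7}$$
Summing (A.4) over the possible values of $\theta^*$ and $R^{\theta^*}|_S$ gives
$$P(G^\epsilon,R|_S=x)\le C_\epsilon\,n^{-|S\cap J|/2-\kappa|S\setminus J|},\qquad|S|\le D.\tag{A.8}$$

*Step 3: the gain from asymptotic linearity.* For the first series, we show that $G^\epsilon$ can be chosen so that also
$$P(G^\epsilon,R|_S=x)\le C\epsilon^{1/4}n^{-|S|/2},\qquad\emptyset\ne S\subseteq J.\tag{A.9}$$

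The variable $\pi_t$ is a function of $(U_t,U_{t-1},\dots)$ with mean zero in $U_t$. Hence there is a vector polynomial $\psi$, with integral zero in its first argument, such that $E\|\pi_t-\psi(U_t,\dots,U_{t-l})\|^2\le\epsilon^3$. Put
$$\Psi(u)=n^{-1/2}\sum_{t>l}\psi(u_t,\dots,u_{t-l}),\qquad\mathbf U=(U_1,\dots,U_n).$$
Martingale differences are orthogonal, so $\|\sqrt n(\widehat\theta_n-\theta_0)-\Psi(\mathbf U)\|\le\epsilon$ with probability at least $1-C\epsilon$.

There is a constant matrix $\Sigma$ such that, for each fixed $h$,
$$\Psi\big(\widehat u(\theta_0+h/\sqrt n)\big)=\Psi(\mathbf U)+\Sigma h+o_p(1).$$
Indeed, Assumption 3.4(iii) lets us replace $\widehat u$ by $u$. By parts (i) and (ii) of that assumption, the stationary difference quotients of the summands converge in $L^1$. The ergodic theorem then applies to their limits.

Let $V$ be the range of $E\pi_t\pi_t^T$, and let $e=\dim V$. Note that $\pi_t\in V$ almost surely. After removing an event of probability at most $C\epsilon$ from $G^\epsilon$, the equality $\theta^*=\theta_0+h/\sqrt n$ implies
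$$\operatorname{dist}(h,V)\le2\epsilon,\qquad\|\Psi(\widehat u(\theta^*))-h-\Sigma h\|\le3\epsilon .$$
Only $C\epsilon^{-e}$ of the grid values $h$ satisfy the first condition.

The law of $\mathbf U$ given its ranks on $S$ can be obtained from $\mathbf U$ by at most $|S|$ exchanges of coordinates, which change $\Psi$ by $O(n^{-1/2})$. The projection of $\Psi(\mathbf U)$ onto $V$ is asymptotically normal, with covariance bounded below on $V$ uniformly in small $\epsilon$. Therefore, uniformly in $y$,
$$P\big(\mathbf U\text{ has ranks }y\text{ on }S,\ \|\Psi(\mathbf U)-h-\Sigma h\|\le3\epsilon\big)\le C\epsilon^en^{-|S|}.$$
Apply (A.4) and sum over $h$. This gives $P(G^\epsilon,R^{\theta^*}|_S=y)\le Cn^{-|S|}$, with $C$ independent of $\epsilon$. Together with (A.7), it proves (A.9).

*Step 4: choice of $J$.* Decompose each measure $\mu_s$ in (A.5) as follows. While the remaining mass is at least $\gamma$, choose an event $\{R|_T=x\}$ of remaining mass at least $\gamma n^{(\kappa/2-1)|T|}$, with $|T|$ as large as possible and possibly zero. Remove the restriction to this event.

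This gives pieces $\mu_{si}$ with disjoint supports, masses $m_{si}$ and fixed sets $T_{si}$. By maximality,
$$\mu_{si}(R|_S=x)\le m_{si}\,n^{(\kappa/2-1)|S|}\qquad\text{if }S\cap T_{si}=\emptyset.\tag{A.10}$$
By (A.5), $\gamma n^{(\kappa/2-1)|T_{si}|}\le n^A(3/n)^{|T_{si}|}$. Hence $|T_{si}|\le j_0:=\lceil3A/\kappa\rceil$, a bound that does not depend on $\gamma$. Define
$$J=\Big\{t:\sum_{i:\,t\in T_{1i}}m_{1i}\ge\gamma\Big\}.$$
Then $|J|\le j_0/\gamma$. The pairs $(i,i')$ with $T_{1i}\cap T_{2i'}\not\subseteq J$ have total product mass at most $j_0\gamma$.

Apply Steps 2 and 3 with this $J$, using values $\epsilon_s$ so small that $P(G_s^1\setminus G_s^{\epsilon_s})\le\gamma$. Put $\mu_s'=P(G_s^{\epsilon_s},R_s\in\cdot)$, and let $\mu_{si}'$ be its restriction to the support of $\mu_{si}$. Discard those $\mu_{si}'$ whose mass is less than $m_{si}/2$. Their total mass is at most $\gamma$.

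*Step 5: separation of the other coordinates.* Give the points $t\notin J$ independent uniform colours $\chi(t)\in\{1,2\}$. Summing over the retained pieces, define
$$\mu_s^\chi=\sum_i2^{|T_{si}\setminus J|}\,1\{\chi=s\text{ on }T_{si}\setminus J\}\,\mu_{si}'\ \le\ 2^{j_0}\mu_s' .$$
Then
$$E_\chi(\mu_1^\chi\otimes\mu_2^\chi)=\sum_{T_{1i}\cap T_{2i'}\subseteq J}\mu_{1i}'\otimes\mu_{2i'}' .$$
This measure is dominated by the law of $(R_1,R_2)$, and its mass is at least $1-(10+j_0)\gamma$.

Group the pieces by $Q=T_{si}\cap S$ and use (A.10). Each retained $m_{si}$ is at most twice the mass of $\mu'_{si}$, so
$$\mu_s^\chi(R|_S=x)\le2^{j_0+1}\sum_{Q\subseteq S\cap(J\cup\chi^{-1}(s))}\mu_s'(R|_Q=x_Q)\,n^{(\kappa/2-1)|S\setminus Q|}.$$
By (A.8), $\mu_s^\chi$ is therefore spread, with a constant independent of $\chi$ and $n$. Its weights are $n^{1/2}$ on $J$, $n^{1-\kappa}$ on colour $s$, and $n^{\kappa/2}$ on the other colour. Thus Lemma 3.2(ii) applies with $c=\kappa/2$.

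Let $S\subseteq J$ with $1\le|S|\le D$. We have $\|\mu_{sS}^\chi\|_2^2\le4^{j_0}\max\mu_{sS}'$. Using (A.9) for the first series and (A.8) for the second,
$$n^{-|S|/2}\|\mu_{1S}^\chi\|_2\|\mu_{2S}^\chi\|_2\le C_{\epsilon_2}\epsilon_1^{1/8}.$$
The functional $\Delta_\pm$ is a seminorm bounded by twice the total mass. Consequently,
$$\limsup_n\Delta_\pm(P_n)\le2(10+j_0)\gamma+C_{\gamma,\epsilon_2}\,\epsilon_1^{1/8}.$$
Let $\epsilon_1\to0$ and then $\gamma\to0$. The bound on the size follows from (2.1). $\square$

**Proof of Theorem 3.2.** Put $K_{sn}=(\sqrt n\,\delta_{sn})^{-p_s}$. On $G_s^0$, the estimator takes at most $CK_{sn}$ values. By (A.4), the law of the residual vector, restricted to $G_s^0$, has a density $w_s\le CK_{sn}$ with respect to $F_s^{\otimes n}$.

Let $\bar w_s$ be the average of $w_s$ over all permutations of its arguments. The set $\{\bar w_s<\gamma\}$ is symmetric, so the integral of $w_s$ over it is at most $\gamma$. Remove from $G_s^0$ the event that the residual vector lies in this set. What remains is an event $G_s$ of probability at least $1-2\gamma$.

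Given $\mathcal G_n$ and $G_1\cap G_2$, the vectors $R_1$ and $R_2$ are independent, with densities $w_s/\bar w_s\le CK_{sn}/\gamma$ relative to $U$. The resulting law of $\sigma_n$ differs from $P_n^{\mathcal G}$ by at most $4\gamma$ in expected total variation.

For (i), apply Lemma 3.3 with an exponent $a'>a$ such that $\lfloor2a'\rfloor=\lfloor2a\rfloor$. For (ii), apply Lemma 3.2(i) and (2.1). Finally, let $\gamma\to0$. $\square$

**Proof of Corollary 3.1.** Let $\nu$ be $P_n$ or $P_n^{\mathcal G}$, with $j$ as in the corresponding theorem. By coupling, the Kolmogorov distance is at most $\Delta_j(\nu)+j\sup_xU(x\le T_n\le x+b_n)$, which tends to zero in probability. The atoms of the permutation law also tend to zero, so the size tends to $\alpha$. $\square$

The next two proofs use the kernels $1_{E_s}(x)1_{E_s}(x')$ for sets $E_1,E_2$. Let $N_s$ be the number of entries of list $s$ in $E_s$, and let $Z$ be the number of pairs in $E_1\times E_2$. Then
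$$\mathrm{HSIC}_n=n^{-2}(Z-N_1N_2/n)^2,\qquad U(Z\ge1)\le N_1N_2/n.\tag{A.11}$$
If $N_1N_2/n\le\alpha<1/2$, the statistic is increasing in $Z$, and the permutation test rejects whenever $Z\ge1$.

**Proof of Theorem 4.1.** Write $\widehat g_t(\theta)=Y_t-\theta Y_{t-1}$, with $Y_0$ set to zero. The lines $\widehat g_t$ and $\widehat g_v$ cross at $(Y_t-Y_v)/(Y_{t-1}-Y_{v-1})$. Distinct pairs give distinct nonconstant rational functions of the data, so the crossing points are almost surely distinct and irrational. Thus $R^\theta$ changes by one swap of adjacent ranks at a time. Below, we always select the first suitable rational $\theta$ in a fixed enumeration.

(i) The crossing points of the pairs $(4i-2,4i)$ are i.i.d. Cauchy. With probability tending to one, every interval of length $n^{-3/4}$ in $[-1,1]$ contains one of them. In that case, and if $|\widetilde\theta_n|\le1/2$, both parities occur within $n^{-3/4}$ of $\widetilde\theta_n$. Choose $\widehat\theta_n$ there with $R^{\widehat\theta_n}$ even, and use $\widetilde\theta_n$ if this is impossible. Then $\sigma_n$ is even with probability tending to one.

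Reject when $\sigma_n$ is even and $\sigma_n(1)\le2\alpha n$. This test has level $\alpha$. By Theorem 3.1(ii), its size tends to $2\alpha$.

(ii) Let $E_1=E_2$ be the set of multiples of $b=\lceil\sqrt{n/\alpha}\,\rceil$ in $[n]$, and apply (A.11) to the ranks. Then $N_1N_2/n\le\alpha$.

Fix $M$ and put $\theta=M/\sqrt n$. Given $(Y_1,Y_2)$, the variables
$$1\{\widehat g_v(\theta)<\widehat g_2(\theta)\}-1\{\widehat g_v(-\theta)<\widehat g_2(-\theta)\},\qquad v\ge4,$$
are 1-dependent. They have second moment $o(1)$ and mean $-2\theta Y_1\phi(Y_2)+o(n^{-1/2})$, where $\phi$ is the standard normal density. Hence
$$n^{-1/2}|R^\theta(2)-R^{-\theta}(2)|\to_p2M|Y_1|\phi(Y_2).$$
The rank moves in unit steps, so it visits $E_1$ whenever it changes by at least $b$. The lower limit in $n$ of the probability of a visit therefore tends to one as $M\to\infty$.

Take the smallest integer $M\le n^{1/4}$ for which there is a visit, and choose $\widehat\theta_n\in[-M/\sqrt n,M/\sqrt n]$ with $R^{\widehat\theta_n}(2)\in E_1$. Use zero if there is no such $M$. This estimator is $\sqrt n$-consistent. When it is used for both series, the pair at time 2 gives $Z\ge1$ with probability tending to one. $\square$

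**Proof of Theorem 4.2.** Let $\mathcal W_s$ be the set of grid points within $\omega_n/\sqrt n$ of $\widetilde\theta_{sn}$. It has at least $L_s=\lfloor\omega_n/(\sqrt n\,\delta_{sn})\rfloor^{p_s}$ points. Choose $\omega_n\to0$ so slowly that $L_s\to\infty$ and, in case (ii), $L_1L_2/n^j\to\infty$. We choose $\widehat\theta_{sn}$ in $\mathcal W_s$, taking the first point with the property required below, or the first point of $\mathcal W_s$ if none has it.

The linear forms $\widehat g_{st}(\theta)$ in the data are distinct for different $t$. For $t>p_s$, they are also distinct for different $\theta$. Partition $\mathbb R$ into intervals so short that, with probability at least $1-1/n$, distinct forms with $t\le n$ and $\theta\in\mathcal W_s$ take values in distinct intervals. We work on this event.

Give the intervals i.i.d. uniform labels, independently for the two series and independently of the data. This defines step functions $\ell_s:\mathbb R\to[0,1]$. The events below have probability tending to one over the data and the labels jointly. By Fubini's theorem, the labels can then be fixed for each $n$.

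(i) Condition on the data. For $\theta\in\mathcal W_s$, consider the parity of the rank vector of $(\ell_s(\widehat g_{st}(\theta)))_{t\le n}$. Exchanging the labels of the two intervals occupied at times $p_s+1$ and $p_s+2$ reverses this parity and no other. So the parities are independent and fair, and with probability tending to one we can choose $\widehat\theta_{sn}$ with even parity.

The rank vector of the labels differs from $R_s$ by a $\mathcal G_n$-measurable permutation. Hence $\sigma_n$ lies in a $\mathcal G_n$-measurable parity class with probability tending to one. Take $\varphi_n=2\alpha$ on this class and $\varphi_n=0$ on the other.

(ii) Put $r_s=\omega_n'L_s^{-1/j}$, where $\omega_n'\to\infty$ so slowly that $r_s\to0$ and $nr_1r_2\to0$. Let $E_s=\{\ell_s\le r_s\}$. Given the data, the events
$$\{\widehat g_{st}(\theta)\in E_s\text{ for }p<t\le p+j\},\qquad\theta\in\mathcal W_s,\quad p=\max(p_1,p_2),$$
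are independent and have probability $r_s^j$. Since $L_sr_s^j\to\infty$, one of them occurs with probability tending to one. Choose $\widehat\theta_{sn}$ accordingly. Then $Z\ge j$.

This choice does not inspect the labels of the other residuals, so $N_s\le j+O_p(nr_s)$. It follows that $N_1N_2/n\to_p0$, and by (A.11) the size of the HSIC test tends to one. Finally, a swap changes $Z$ by at most one. Therefore
$$\Delta_{j-1}(P_n^{\mathcal G})\ge P(Z\ge j\mid\mathcal G_n)-N_1N_2/n\to_p1.\qquad\square$$

**Proof of Theorem 4.3.** After division by $n$, the estimating equation reads
$$n^{-1}\sum_{t=2}^nY_tY_{t-1}-\theta\,(1+o_p(1))+\theta^2\,O_p(n^{-1/2})=0 .$$
So a real root exists with probability tending to one, and the root nearest to zero is $\widetilde\theta_n+o_p(n^{-1/2})$. Its residual vector lies on the quadric $Q(x):=\sum_{t=2}^nx_tx_{t-1}=0$.

For $n\ge4$, the form $Q$ has rank at least three and is therefore irreducible. If $\tau\in\mathfrak S_n$ is neither the identity nor the time reversal, then $Q(x\circ\tau)$ is not a multiple of $Q(x)$. Their common zero set thus has dimension at most $n-2$. The data are a polynomial function of the residual vector and the scalar $\theta$, so the data sets arising from this zero set have Lebesgue measure zero.

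Almost surely, when the roots exist, each sorted list therefore determines its own time order up to reversal. Hence, with probability tending to one, $\sigma_n$ belongs to a $\mathcal G_n$-measurable set of at most four permutations. The test that rejects on this set has level at most $4/n!$ and size tending to one. The permutations within $j$ swaps of the set have uniform probability at most $4n^{2j}/n!$, so $E\Delta_j(P_n^{\mathcal G})\to1$. $\square$
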